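\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.45cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[ruled,linesnumbered,noline]{algorithm2e}
\DontPrintSemicolon
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\PUMA}{\textnormal{\textsc{Puma}}}

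\title{PUMA: Bit Complexity Additive in Dimension and Similarity\\ for Nonsmooth Distributed Optimization on the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many bits $n$ agents must exchange to minimize the average of their losses over a convex subset of the simplex in $\R^d$. Each loss is $\mu$-strongly convex in the $\ell_1$ norm, and the difference of any two losses has a $\delta$-Lipschitz gradient in that norm. The losses themselves may be nonsmooth. Existing guarantees under similarity use a number of full vectors that grows polynomially with $\delta/\mu$. We prove that this factor need not multiply the dimension. A protocol with shared randomness, \PUMA{}, finds an $\varepsilon$-solution with probability $0.9$ using
\[
\Ot\bigl(n\,(d+(\delta/\mu)^{c})\bigr)
\]
bits in total. Here $c$ is an absolute constant (our proof gives $96$), and $\varepsilon$ enters only through logarithms. At least $\Omega(nd)$ bits are needed even when $\delta=0$. The bit complexity is therefore $nd$, up to logarithms, whenever $d\ge(\delta/\mu)^c$. The result concerns communication only: local computation is unrestricted, and the number of iterations grows like $\sqrt d$. The proof combines entropic barriers, the known logarithmic bound in the Kannan--Lov\'asz--Simonovits problem, and interactive sampling.
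\end{abstract}

\noindent\textbf{Keywords:} distributed optimization; similarity; entropy geometry; bit complexity; entropic barrier; Wasserstein barycenters.

\section{Introduction}

Let $n$ agents be connected in a star whose center, agent~$1$, is the server. Agent~$i$ knows a convex loss $f_i$, and the goal is to solve
\begin{equation}\label{eq:problem}
\min_{x\in\X}F(x):=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where $\X$ is a convex subset of the simplex $\Delta_d$. A common convex regularizer can be added to every $f_i$, so composite problems are included.

When the losses have similar curvature, the server's own loss is a good model of $F$, and less needs to be communicated. Dvinskikh, Novitskii, Obzherin and Gasnikov~\cite{tiger} develop this principle in Bregman geometry. Their method, \textsc{Tiger}, allows an arbitrary convex term at the server and mak $O((1+\sqrt{\delta_\omega/\mu})\log(1/\varepsilon))$ synchronized gradient queries, where $\delta_\omega$ is a similarity constant adjusted to the geometry. Each query moves $d$ numbers over every link. The traffic is thus the product of the dimension and a power of the condition number.

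We show that in the $\ell_1$ geometry of the simplex the product can be replaced by a sum. In high dimension, solving~\eqref{eq:problem} to high accuracy takes no more bits than polylogarithmically many gradient exchanges. We call the protocol \PUMA{}, for \textbf{P}ath following with \textbf{U}nbiased noisy steps, \textbf{M}atched geometries and \textbf{A}nnealing.

The idea is as follows. An interior-point method takes about $\sqrt d$ steps of unit local length. If such a step is blurred by Gaussian noise of variance $1/\sqrt d$ per coordinate, it carries only about $\sqrt d$ bits, so the whole run carries about $d$ bits. There are two obstacles. First, the noise has local length $d^{1/4}$, far beyond the range controlled by self-concordance. Second, the local norm depends on a private loss, and one agent cannot afford to describe it to another. Concentration of log-concave measures removes the first obstacle, and similarity removes the second.

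\paragraph{Contributions.}
\begin{itemize}
\item \textbf{An additive bound.} For bounded, individually strongly convex and pairwise similar losses, \PUMA{} uses $\Ot(n(d+(\delta/\mu)^{96}))$ bits (Theorem~\ref{thm:main}). We need no smoothness or separability of the losses, and $\X$ may be any convex body in the simplex.
\item \textbf{Optimality in high dimension.} Every randomized protocol needs $\Omega(nd)$ bits to reach accuracy $10^{-6}\mu$, even if the losses differ by linear functions (Theorem~\ref{thm:lower}).
\item \textbf{A geometric consequence of similarity.} The entropic barriers of two similar losses have Hessians that agree up to a relative \emph{Frobenius} error of $\mathrm{poly}(\delta/\mu,\log d)$. This holds at every point and every temperature (Lemma~\ref{lem:geometry}).
\end{itemize}
The protocol is not meant for direct use. It relies on shared randomness and exact local computation, it saves bandwidth at the price of many rounds, and we have not tried to reduce the exponent $96$.

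\subsection{Related work}

\paragraph{Optimization under similarity.}
DANE~\cite{dane}, SPAG~\cite{spag} and optimal gradient sliding~\cite{ogs} use similarity to reduce the number of rounds. Arjevani and Shamir~\cite{as} give a matching Euclidean lower bound for a structured class of methods. PAUS~\cite{paus} and \textsc{Tiger}~\cite{tiger} work in non-Euclidean geometry. \textsc{Tiger} is closest to our setting. It assumes strong convexity only for the full objective and compares only $F$ with $f_1$, whereas we make these assumptions agent by agent. Client sampling~\cite{kj,lin} reduces the total number of vectors under Euclidean similarity, which helps when $n$ is large. In all these bounds, the term containing the condition number counts $d$-dimensional vectors.

\paragraph{Bit complexity.}
Counting bits in convex optimization goes back to Tsitsiklis and Luo~\cite{tl}. Cutting planes solve general convex problems with $\Ot(d^2)$ bits per agent, and better bounds are known for regression and linear programming~\cite{vww,ghadiri}. Korhonen and Alistarh~\cite{ka} prove lower bounds of order at least $nd$ for Euclidean quadratics. Acharya et al.~\cite{acharya} obtain communication sublinear in $d$ for $\ell_1$-bounded learning. They assume identically distributed data and $\ell_q$-bounded gradients with $q<\infty$, and they aim at statistical accuracy.

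\paragraph{Tools.}
The entropic barrier is due to Bubeck and Eldan~\cite{be}. Laddha, Lee and Vempala~\cite{llv} linked its Frobenius-norm regularity to the Kannan--Lov\'asz--Simonovits (KLS) constant. Cohen, Lee and Song~\cite{cls} followed a central path with unbiased random steps to speed up linear programming. The proof of Lemma~\ref{lem:tilt} is modeled on the covariance estimates of stochastic localization~\cite{eldan}. The first step of Lemma~\ref{lem:geometry} resembles the mean-field argument of~\cite{lmy}. Gaussian samples are transmitted by the protocol of Braverman and Rao~\cite{br}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:method} describes \PUMA{} and derives its guarantee from four lemmas. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:applications} gives two consequences, and Section~\ref{sec:conclusion} lists open questions. The appendices prove the lemmas.

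\section{Preliminaries}\label{sec:prelim}

\subsection{Similarity and the communication model}

Let $n\ge2$ and $d\ge3$. We work in the affine hull of $\Delta_d$ with fixed orthonormal coordinates. Interiors, volumes, gradients and matrices refer to this space of dimension $d-1$. We write $|\cdot|$ for the Euclidean norm, $\norm\cdot$ for the $\ell_1$ norm, and $\norm v_H^2=v^\top Hv$. The norm dual to $\norm\cdot$ is $\norm s_*=\max_{k,l}(s_k-s_l)/2$.

The set $\X\subseteq\Delta_d$ is closed and convex, and it contains the $\ell_1$ ball of radius $\varrho\le1$ around a point $x^\circ$. Let $x^\star$ minimize $F$, and put $F^\star=F(x^\star)$.

\begin{assumption}[Strong convexity]\label{ass:sc}
Each $f_i:\X\to[-G,G]$ is continuous and $\mu$-strongly convex with respect to $\norm\cdot$.
\end{assumption}

Let $\omega(x)=\sum_kx_k\log x_k$. By Pinsker's inequality, $f_i$ is $\mu$-strongly convex whenever $f_i-\mu\omega$ is convex. So strong convexity relative to entropy is covered.

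\begin{assumption}[Similarity]\label{ass:sim}
Each difference $p_{ij}:=f_i-f_j$ is differentiable on $\inte\X$, and there
$\norm{\nabla p_{ij}(x)-\nabla p_{ij}(x')}_*\le\delta\norm{x-x'}$.
\end{assumption}

All agents know $\X$, $x^\circ$, the constants above and the accuracy $\varepsilon\le G$. They share an unlimited source of randomness, and local computation is free. A vector is \emph{public} if every agent can compute it. Messages are self-delimiting bit strings exchanged at the server's request. The cost of a protocol is the number of bits sent over all links in both directions. Put
\[
\kappa:=1+\delta/\mu,\qquad \ell:=C_0\log\frac{nd\kappa G}{\varrho\varepsilon},
\]
where $C_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$, and $\Ot$ hides a fixed power of $\ell$.

A quantity is \emph{polynomial} if it is bounded by a fixed polynomial in $n,d,\kappa,G/\varepsilon,1/\varrho,\ell$. We take $C_0$ so large that each such quantity below is at most $e^{\ell/10}$. An event is \emph{negligible} if its probability is at most a polynomial times $e^{-\ell}$. A subroutine \emph{produces} a random variable if its output can be coupled with that variable outside a negligible event. Expected costs exclude this event.

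\subsection{Entropic smoothing}

For an inverse temperature $\eta>0$, define
\[
\Psi_{i,\eta}(y):=\log\frac1{\operatorname{vol}\X}\int_\X e^{\ip yz-\eta f_i(z)}\,dz,
\qquad \phi_{i,\eta}:=\Psi_{i,\eta}^*.
\]
For $f_i=0$, the conjugate $\phi_{i,\eta}$ is the entropic barrier of $\X$. For $x\in\inte\X$, the vector $y_i=\nabla\phi_{i,\eta}(x)$ is the unique one for which the log-concave distribution $\pi_i\propto e^{\ip{y_i}z-\eta f_i(z)}$ has mean $x$. The Hessian $H_i=\nabla^2\phi_{i,\eta}(x)$ is the inverse covariance of $\pi_i$. We write $H_i=L_iL_i^\top$ for its Cholesky factorization.

Dropping an agent index denotes the average over the agents, as in $H=\frac1n\sum_iH_i$. The parameters of the method are
\begin{equation}\label{eq:parameters}
\begin{gathered}
\Lambda:=\kappa^4\ell^3,\qquad R:=\sqrt{d\ell}+\Lambda^3,\qquad a:=1/\Lambda,\\
\tau:=\frac a{\ell^3R},\qquad \beta:=\frac a{\ell^2R},\qquad \overline W:=\Bigl(\frac{\ell^2R}{25}\Bigr)^2.
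\end{gathered}
\end{equation}
Here $a$ is the step length, $\tau$ is the noise level and $\beta$ is the cooling rate.

\section{The \PUMA{} method}\label{sec:method}

Assumptions~\ref{ass:sc} and~\ref{ass:sim} hold throughout this section.

\subsection{Controlling the geometry}

Each agent can compute only its own $H_i$. The first lemma says that these matrices differ substantially in only a few directions.

\begin{lemma}[Matched geometries]\label{lem:geometry}
For all $\eta>0$, $x,x'\in\inte\X$ and $i,j$, the derivatives at $x$ satisfy
\begin{align}
\norm{H_j^{-1/2}H_iH_j^{-1/2}-I}_F&\le C\kappa^4\log^{5/2}d\le\Lambda-1,\label{eq:hessians}\\
\norm{y_i-y_j-\eta\nabla p_{ij}(x')}_{H_j^{-1}}&\le C\kappa^2\ell+C\kappa\sqrt{d+\eta\mu\norm{x-x'}^2}.\label{eq:gradients}
\end{align}
In particular, $H_i\preceq\Lambda H_j$.
\end{lemma}

\noindent\textit{Proof idea.}
The dual norm is a maximum of at most $d^2$ linear functionals, so $\nabla p_{ij}$ concentrates in this norm under $\pi_j$. A logarithmic Sobolev inequality then gives $\KL(\pi_j\Vert\pi_i)\le C\kappa^2\log d$. The KLS bound converts this into~\eqref{eq:hessians}. This is where the $\ell_1$ geometry is essential: in the Euclidean norm, the same argument only bounds the divergence by $C\kappa^2d$. See Appendix~\ref{app:geometry}.

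The second lemma says that a Gaussian perturbation of length almost $d^{1/4}$ is as harmless as a short deterministic step.

\begin{lemma}[Gaussian tilts]\label{lem:tilt}
Let $\Psi=\Psi_{i,\eta}$, and choose coordinates in which $\nabla^2\Psi(y)=I$. Let $z$ be standard Gaussian, and suppose that $\epsilon:=\ell^2t\sqrt d\le\ell^{-2}$. Outside a negligible event,
\[
\norm{\nabla^2\Psi(y+\sqrt t\,z)-I}_{\rm op}\le C/\ell,\qquad
|\nabla\Psi(y+\sqrt t\,z)-\nabla\Psi(y)-\sqrt t\,z|\le C\epsilon.
\]
\end{lemma}

The proof is in Appendix~\ref{app:tilt}.

\subsection{A noisy Newton step}

\begin{lemma}[Distributed Newton step]\label{lem:newton}
Suppose that agent $i$ holds a matrix $H_i\succ0$ and a vector $b_i$. Suppose that for all $i,j$ the left side of~\eqref{eq:hessians} is at most $\Lambda-1$, and that
\begin{equation}\label{eq:input}
\norm b_{H^{-1}}\le a,\qquad \norm{b_i-b_j}_{H_j^{-1}}\le3\Lambda a.
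\end{equation}
There is a subroutine \textnormal{\textsc{Newton}} of expected cost $\Ot(n(a^2/\tau+\Lambda^{11}))$ that produces a public vector $u=H^{-1}b+\xi$ with the following property. Conditionally on a public random index, for every $i$,
\begin{equation}\label{eq:noise}
L_i^\top\xi=\sqrt{2\tau}\,z+h_i,\qquad \E|h_i|^2\le6a^2/\ell^3,
\end{equation}
where $z$ is standard Gaussian and $(z,h_i)$ is jointly Gaussian and centered.
\end{lemma}

\noindent\textit{Proof idea.}
A random agent $j$ acts as leader. The step $\Delta=H^{-1}b$ solves $H_j\Delta=b+(H_j-H)\Delta$. By~\eqref{eq:hessians}, the matrix $H_j-H$ almost annihilates isotropic noise. A very noisy copy of $\Delta$, which is cheap to send, is therefore enough to evaluate the right-hand side. Richardson iterations on such copies solve the system implicitly, and only the final message has to be accurate. See Appendix~\ref{app:communication}.

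\subsection{Algorithm}

The iterate $x_k$ is public. Agent $i$ privately keeps a linear prediction $\theta_{i,k}$ of its gradient at $x_k$, and the prediction error is fed into the next step. The public number $M_k$ tracks the local norm of the average $\theta_k$.

From time to time the agents perform a \emph{refresh}. Agent $i$ takes the lexicographically smallest subgradient of $f_i$ at $(1-e^{-\ell})x_k+e^{-\ell}x^\circ$ and rounds its coordinates to multiples of $Ge^{-\ell}$. It sends the result $g_i$ to the server, which broadcasts the average $g$. The subgradients have dual norm at most $2Ge^\ell/\varrho$, so a refresh costs $O(nd\ell)$ bits.

\begin{algorithm}[ht]
\caption{\PUMA{}}\label{alg:puma}
$x_0\leftarrow$ centroid of $\X$,\quad $\theta_{i,0}\leftarrow0$,\quad $M_0\leftarrow R$\;
Put $\eta_k=(1+\beta)^ka/(\ell G)$, and let $K$ be the first index with $\eta_K\ge\overline W/\varepsilon$\;
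\For{$k=0,\dots,K-1$}{
Refresh $g_i$ and $g$ if $k$ is a multiple of $\lceil1/\beta\rceil$\;
Agent $i$ computes $y_i=\nabla\phi_{i,\eta_k}(x_k)$ and $H_i=\nabla^2\phi_{i,\eta_k}(x_k)$\;
$e_i\leftarrow y_i-\theta_{i,k}$,\quad $\widetilde\theta_i\leftarrow\theta_{i,k}-\eta_k(g_i-g)$,\quad $b_i\leftarrow-(a/M_k)\widetilde\theta_i-e_i$\;
$u\leftarrow\textsc{Newton}(H_i,b_i)$\;
$x_{k+1}\leftarrow x_k+u$,\quad $\theta_{i,k+1}\leftarrow(1+\beta)(y_i+H_iu)$\;
Compute a public $q$ within $10^{-3}$ of $-\frac1n\sum_i\ip{\widetilde\theta_i}u/(aM_k)$\;
$M_{k+1}\leftarrow2M_k$ if $q\ge1/16$, and $M_{k+1}\leftarrow\max\{M_k/2,R\}$ otherwise\;
}
\Return $x_K$\;
\end{algorithm}

Replacing $\theta_{i,k}$ by $\widetilde\theta_i$ leaves the average unchanged. Its purpose is to secure the second condition in~\eqref{eq:input}. If an instruction is undefined, the protocol stops and returns $x^\circ$.

\subsection{Convergence guarantee}

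For the analysis, put $x^\sharp:=(1-e^{-\ell})x^\star+e^{-\ell}x_0$ and
\[
W_k:=R^2+\ip{\theta_k}{x_k-x^\sharp},\qquad r_k:=\norm{\theta_k}_{H^{-1}}/M_k.
\]
We call state $k$ \emph{regular} if $x_k\in\inte\X$ and
\begin{gather}
\frac1n\sum_i\norm{e_i}_{H_i^{-1}}^2\le\Bigl(\frac a{100}\Bigr)^2,\qquad
\max_i\norm{e_i}_{H_i^{-1}}\le\sqrt\Lambda\,a,\label{eq:regular1}\\
r_k\le3/4,\qquad r_k\ge1/20\ \text{ unless }M_k=R.\label{eq:regular2}
\end{gather}

\begin{lemma}[One-step estimate]\label{lem:step}
State $0$ is regular, and every regular state satisfies $W_k\ge\eta_k(F(x_k)-F^\star)$.

Let $k<K$. Suppose that states $0,\dots,k$ are regular and that $W_0,\dots,W_k\le\overline W$. Then~\eqref{eq:input} holds at iteration $k$. Conditionally on the past, there is an event $\mathcal G$ with negligible complement on which state $k+1$ is regular, and
\[
\E[W_{k+1}\mathbf 1_{\mathcal G}]\le W_k+4aR.
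\]
\end{lemma}

\noindent\textit{Proof idea.}
The potential is bilinear and the noise is centered, so the expected change of $W_k$ can be computed exactly. Lemma~\ref{lem:tilt} keeps the prediction errors small. See Appendix~\ref{app:convergence}.

\subsection{Communication complexity}

\begin{theorem}[Bit complexity of \PUMA{}]\label{thm:main}
Let Assumptions~\ref{ass:sc} and~\ref{ass:sim} hold. In the model of Section~\ref{sec:prelim}, Algorithm~\ref{alg:puma} with a budget of
\[
\Ot\bigl(n\,(d+\kappa^{96})\bigr),\qquad \kappa=1+\delta/\mu,
\]
bits returns a public point $x\in\X$ with $F(x)-F^\star\le\varepsilon$ with probability at least $0.9$.
\end{theorem}

\begin{proof}
Since $\eta_K/\eta_0$ is polynomial, $K\le\ell/\beta=\ell^3R\Lambda$. Stop the sequence $W_k$ when it first exceeds $\overline W$. If one of the events $\mathcal G$ fails before that, stop the sequence and set it to zero. By Lemma~\ref{lem:step}, the stopped sequence is nonnegative, and its final expectation is at most
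\[
R^2+4aRK\le5\ell^3R^2.
\]
By Markov's inequality, it exceeds $\overline W$ with probability at most $C/\ell$. The union of the exceptional events of all iterations is negligible. So with probability at least $0.95$, state $K$ is regular and $F(x_K)-F^\star\le\overline W/\eta_K\le\varepsilon$.

Before stopping, the calls to \textsc{Newton} have expected cost
\[
\Ot\bigl(nK(a^2/\tau+\Lambda^{11})\bigr)=\Ot\bigl(n(R^2+R\Lambda^{12})\bigr)=\Ot\bigl(n(d+\Lambda^{24})\bigr).
\]
There are $O(\ell)$ refreshes. By~\eqref{eq:input}, \eqref{eq:noise} and~\eqref{eq:regular1}, the summands defining $q$ have polynomial expected size, so each $q$ costs $O(n\ell)$ bits in expectation. A budget of $20$ times the total expected cost is exceeded with probability at most $0.05$.
\end{proof}

Table~\ref{tab:comparison} converts earlier guarantees into traffic by charging $d$ for each vector. The constants $\delta$ and $\mu$ refer to each method's own geometry.

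\begin{table}[ht]
\caption{Total traffic, with logarithmic factors suppressed and condition numbers at least one.}\label{tab:comparison}
\centering\small
\begin{tabularx}{\textwidth}{@{}lXl@{}}
\toprule
Method & Setting & Traffic\\
\midrule
Cutting planes & General convex losses & $nd^2$\\
Gradient sliding~\cite{ogs} & Euclidean similarity & $nd\sqrt{\delta/\mu}$\\
Client sampling~\cite{lin} & Euclidean similarity on average & $nd+n^{3/4}d\sqrt{\delta/\mu}$\\
PAUS~\cite{paus} & Bregman geometry & $nd\,\delta/\mu$\\
\textsc{Tiger}~\cite{tiger} & Bregman geometry, cocoercive model error & $nd\sqrt{\delta_\omega/\mu}$\\
\midrule
\PUMA{} & $\ell_1$ similarity, shared randomness & $nd+n(\delta/\mu)^{96}$\\
Lower bound & Any protocol, $\delta=0$ & $nd$\\
\bottomrule
\end{tabularx}
\end{table}

\section{A matching lower bound}\label{sec:lower}

A standard symmetrization argument shows that the term $nd$ is necessary.

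\begin{theorem}[Lower bound]\label{thm:lower}
Let $\X=\Delta_d$ with $d$ sufficiently large, and let $\delta=0$, $G=\mu(n^2+\log d)$ and $\varepsilon\le10^{-6}\mu$. Suppose that a randomized protocol gives the server an $\varepsilon$-solution with probability $2/3$ on every instance satisfying Assumptions~\ref{ass:sc} and~\ref{ass:sim}. Then its expected cost is $\Omega(nd)$ on some instance.
\end{theorem}

\begin{proof}
Draw $t,s_2,\dots,s_n$ independently and uniformly from $\{0,1\}^d$. Put $s_1=t-\sum_{i\ge2}s_i$ and $f_i=\mu\omega+n\mu\ip{s_i}\cdot$. Then $x^\star_k=e^{-t_k}/Z$ with $Z\le d$, and $F(x)-F^\star=\mu\KL(x\Vert x^\star)$.

A successful output $\widehat x$ satisfies $\norm{\widehat x-x^\star}\le\sqrt2\cdot10^{-3}$. The number $Z$ takes at most $d+1$ values. Given $Z$, thresholding $\widehat x$ recovers all but $d/200$ coordinates of $t$. Let $\mathrm H$ denote entropy in bits and $h_2$ the binary entropy function. For large $d$,
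\[
\mathrm H(t\mid\widehat x)\le1+\log_2(d+1)+d\,h_2(1/200)+d/3\le0.4d.
\]

Fix $i\ge2$, and let $Y$ consist of all random coins and all inputs except $s_i$. About $t$, it reveals exactly $t-s_i$, so $\mathrm H(t\mid Y)=d/2$. The output is determined by $Y$ and the transcript of link $i$. That transcript therefore has conditional entropy at least $d/10$, and its expected length is $\Omega(d)$. Summing over $i\ge2$ proves the claim.
\end{proof}

\section{Special cases and applications}\label{sec:applications}

\subsection{Losses without strong convexity}

\begin{corollary}
Let the $f_i:\X\to[-G,G]$ be continuous and convex, and let Assumption~\ref{ass:sim} hold. Then $\Ot(n(d+(\delta/\varepsilon)^{96}))$ bits suffice to find an $\varepsilon$-solution with probability $0.9$.
\end{corollary}

\begin{proof}
Add $\mu\omega$ to each loss, with $\mu=\varepsilon/(2\log d)$. This leaves every $p_{ij}$ unchanged and changes objective gaps by at most $\varepsilon/2$. Apply Theorem~\ref{thm:main} with accuracy $\varepsilon/2$.
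\end{proof}

\subsection{Penalized Wasserstein barycenters}

Let agent $i$ hold a positive histogram $\nu_i$ and its own symmetric cost matrix with entries in $[0,1]$. Write $W^i_\gamma(x,\nu_i)$ for the corresponding entropic transport cost. Let $\X=\{x\in\Delta_d:x_k\ge\alpha\}$ with $0<\alpha\le1/(2d)$. Let $r$ be a continuous convex penalty known to all agents, such as total variation, and put $f_i=W^i_\gamma(\cdot,\nu_i)+r$.

By~\cite[Proposition~D.2]{tiger}, each transport cost is smooth on $\X$ and $\gamma$-strongly convex relative to $\omega$. Hence there is a finite $M$ such that $|v^\top\nabla^2p_{ij}(x)v|\le M\norm v^2$ for all $i,j$, all $x\in\X$ and all tangent $v$.

\begin{corollary}
Given such an $M$, an $\varepsilon$-optimal penalized barycenter can be found with probability $0.9$ using $\Ot(n(d+(M/\gamma)^{96}))$ bits.
\end{corollary}

\begin{proof}
Polarization gives Assumption~\ref{ass:sim} with $\delta=2M$. Apply Theorem~\ref{thm:main} with $\mu=\gamma$, $\varrho=1/d$ and $G=1+2\gamma\log d+\max_\X|r|$.
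\end{proof}

For comparison, the barycenter guarantee of~\cite{tiger} uses about $\sqrt{M/(\alpha\gamma)}$ full gradient exchanges. Since $\alpha<1/d$, that bound grows at least like $nd^{3/2}$ for fixed $M/\gamma$.

\section{Conclusion}\label{sec:conclusion}

Under $\ell_1$ similarity, the bit complexity of distributed strongly convex optimization on the simplex is $nd$, up to logarithms, once $d$ exceeds a fixed power of $\delta/\mu$. Similarity gives the agents nearly the same local geometry without communication, however irregular their losses are. We leave open the best exponent in the additive term, whether polynomial local computation suffices, and how few rounds are compatible with nearly linear traffic.

\appendix
\section*{Appendix}

\section{Proofs of the geometric estimates}

\subsection{Facts about log-concave measures}

Let $X$ have a log-concave density $\pi\propto e^{-V}$ in dimension at most $d$. We use the following published results.
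\begin{enumerate}
\item[(F1)] The logarithmic Laplace transform of $\pi$ and its conjugate are self-concordant~\cite{be,nesterov}. Let $\phi$ be self-concordant and put $s=\norm h_{\nabla^2\phi(x)}$. Then $\phi(x+h)\ge\phi(x)+\ip{\nabla\phi(x)}h+s-\log(1+s)$. If $s<1$, then $x+h$ is interior to the domain, and $\nabla^2\phi(x+h)$ lies between $(1-s)^{2}\nabla^2\phi(x)$ and $(1-s)^{-2}\nabla^2\phi(x)$.
\item[(F2)] $\E V(X)\le\inf V+d$ and $\Var V(X)\le d$~\cite{fmw}.
\item[(F3)] If $\Cov X=I$, then $\Var\psi(X)\le C\log d\cdot\E|\nabla\psi(X)|^2$ for smooth $\psi$~\cite{klartag}. Hence, if $\E X=0$ and $\Cov X\preceq2I$, then $\Var(X^\top BX)\le C\log d\,\norm B_F^2$.
\item[(F4)] A polynomial $Q$ of degree at most two satisfies $(\E|Q(X)|^{m/2})^{1/m}\le Cm\,\E|Q(X)|^{1/2}$ for $m\ge1$~\cite{cw}. Hence $\E|Q|\le C(\E|Q|^{1/2})^2$, and $\E\exp(\sqrt{|Q|/s}/C)\le2$ whenever $s\ge\E|Q|$.
\item[(F5)] If $V$ is $m$-strongly convex with respect to a norm, then $\KL(\nu\Vert\pi)\le\frac1{2m}\E_\nu\norm{\nabla\log\frac{d\nu}{d\pi}}_*^2$~\cite{bl}. Hence $\Var\psi(X)\le\E\norm{\nabla\psi(X)}_*^2/m$, and a $\delta$-Lipschitz function of $X$ is sub-Gaussian with variance proxy $\delta^2/m$.
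\end{enumerate}
We also use that a centered Gaussian vector $h$ satisfies $|h|^2\le C\ell\,\E|h|^2$ outside a negligible event.

\subsection{Matched geometries}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Write $p=p_{ij}$, and let $\E_j$ denote expectation under $\pi_j$.

\smallskip\noindent\textit{Divergence.}
Put $\bar g=\E_j\nabla p$ and $\pi'\propto e^{\ip{y_j+\eta\bar g}z-\eta f_i(z)}$. Up to a constant, $\log(d\pi_j/d\pi')=\eta(p-\ip{\bar g}\cdot)$. Fact (F5) for $\pi'$ gives
\[
\KL(\pi_j\Vert\pi')\le\frac\eta{2\mu}\E_j\norm{\nabla p-\bar g}_*^2.
\]
The norm on the right is a maximum of at most $d^2$ centered $\delta$-Lipschitz functions. By (F5) for $\pi_j$, its second moment is at most $C\delta^2\log d/(\eta\mu)$.

For the tilt of $e^{-\eta f_i}$ with parameter $y$, the divergence $\KL(\pi_j\Vert\cdot)$ equals $\Psi_{i,\eta}(y)-\ip yx$ plus a constant. This is smallest at $y=y_i$. Therefore
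\[
\KL(\pi_j\Vert\pi_i)\le\rho:=C\kappa^2\log d.
\]

\noindent\textit{Hessians.}
Choose coordinates in which $x=0$ and $\pi_i$ has covariance $I$. Let $\Sigma$ be the covariance of $\pi_j$. For a symmetric $B$ with $\norm B_F=1$, put $Q(z)=z^\top Bz-\tr B$. By (F3), $\E_i|Q|\le s:=C\sqrt{\log d}$. The Donsker--Varadhan inequality and (F4) for $\pi_i$ give $\E_j\sqrt{|Q|/s}\le C(\rho+\log2)$. Then (F4) for $\pi_j$ gives
\[
|\tr B(\Sigma-I)|=|\E_jQ|\le Cs\rho^2.
\]
The matrix $\Sigma$ has the same eigenvalues as $H_j^{-1/2}H_iH_j^{-1/2}$. Maximizing over $B$ proves~\eqref{eq:hessians}.

\smallskip\noindent\textit{Gradients.}
Put $\widetilde p=p-\ip{\nabla p(x')}\cdot$ and $v=y_i-y_j-\eta\nabla p(x')$. Up to a constant, $\log(d\pi_j/d\pi_i)=\eta\widetilde p-\ip v\cdot$. The negative part of this logarithm has $\pi_j$-mean at most one, so its absolute value has mean at most $\rho+2$.

Let $z_0$ be the mode of $\pi_j$. Strong convexity and (F2) give $\E_j\norm{X-z_0}^2\le2d/(\eta\mu)$, and so $\E_j\norm{X-x}^2\le8d/(\eta\mu)$. By (F5),
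\[
\Var_j(\eta\widetilde p)\le\frac{\eta\delta^2}\mu\E_j\norm{X-x'}^2\le C\kappa^2\bigl(d+\eta\mu\norm{x-x'}^2\bigr).
\]
Thus, for some constant $c'$, the mean $\E_j|\ip vX-c'|$ is bounded by the right side of~\eqref{eq:gradients}. Fact (F4), applied to $(\ip vz-c')^2$, bounds the standard deviation of $\ip vX$ by $C$ times this mean. That standard deviation is $\norm v_{H_j^{-1}}$.
\end{proof}

\subsection{Gaussian tilts and cooling}\label{app:tilt}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Let $B_s$ be a standard Brownian motion with $B_t=\sqrt t\,z$. We use a standard matrix martingale bound. Let $N_s=\int_0^s\sum_kA_k\,dB^k$, where the $A_k$ are adapted symmetric matrices of size at most $d$ and $\sum_kA_k^2\preceq\sigma^2I$. Then, outside a negligible event,
\begin{equation}\label{eq:martingale}
\sup_{s\le t}\norm{N_s}_{\rm op}\le C\sigma\sqrt{t\ell}.
\end{equation}
Indeed, the second derivative of $\tr e^N$ in direction $A$ is at most $\tr(e^NA^2)$. Hence $e^{-\lambda^2\sigma^2s/2}\tr e^{\lambda N_s}$ is a supermartingale for every real $\lambda$, and the maximal inequality gives~\eqref{eq:martingale}.

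Let $m_s,\Sigma_s,T_s,U_s$ be the first four derivatives of $\Psi$ at $y+B_s$. They are the cumulants of a log-concave vector. If $X$ is that vector after centering, then for symmetric $A,A'$,
\[
T_s[A,v]=\Cov(X^\top AX,\ip vX),\quad
U_s[A,A']=\Cov(X^\top AX,X^\top A'X)-2\tr(A\Sigma_sA'\Sigma_s).
\]
Stop the process if $\norm{\Sigma_s}_{\rm op}$ reaches $2$. Until then, (F3) and the Cauchy--Schwarz inequality give
\[
\norm{T_s[v]}_F\le C\sqrt\ell\,|v|,\qquad |T_s[I]|\le C\sqrt{\ell d},\qquad \norm{U_s[I]}_F\le C\ell\sqrt d.
\]

It\^o's formula gives $d\Sigma_s=T_s[dB_s]+\frac12U_s[I]\,ds$. The slices $A_k$ of $T_s$ satisfy $v^\top\sum_kA_k^2v=\norm{T_s[v]}_F^2$, so~\eqref{eq:martingale} applies with $\sigma=C\sqrt\ell$. Outside a negligible event,
\[
\norm{\Sigma_s-I}_{\rm op}\le C\ell\sqrt t+C\ell t\sqrt d\le C/\ell,\qquad
\norm{\Sigma_s-I}_F\le C\ell\sqrt{td}.
\]
In particular, the process is not stopped before time $t$. This proves the first claim.

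Now stop the process also if the Frobenius bound fails. We have
\[
m_t-m_0-B_t=\int_0^t(\Sigma_s-I)\,dB_s+\frac12\int_0^tT_s[I]\,ds.
\]
Represent a vector $v$ by the symmetric matrix $\bigl(\begin{smallmatrix}0&v\\v^\top&0\end{smallmatrix}\bigr)$. Then~\eqref{eq:martingale} applies to the first integral with $\sigma=C\ell\sqrt{td}$. Both integrals have norm at most $C\ell^{3/2}t\sqrt d\le C\epsilon$.
\end{proof}

\begin{lemma}[Cooling]\label{lem:cooling}
Let $\Sigma$ be the covariance of $\pi\propto e^{\ip yz-\eta f_i(z)}$. Replacing $(y,\eta)$ by $(1+\beta)(y,\eta)$ changes the covariance by a factor $1\pm C\beta\sqrt d$. It moves the mean by at most $C\beta\sqrt d$ in the norm $\norm\cdot_{\Sigma^{-1}}$.
\end{lemma}

\begin{proof}
The distribution $\pi$ is a marginal of the density proportional to $e^{-V}$ on the epigraph of $f_i$, where $V(z,s)=\eta s-\ip yz$. For the logarithmic Laplace transform of the epigraph, the direction $(y,\eta)$ has squared local norm $\Var V$, which is at most $d$ by (F2). Since $\beta\sqrt d\le1/2$, (F1) gives the claim on covariances along the whole segment. By Cauchy--Schwarz, the velocity $-\Cov(X,V)$ of the mean has norm at most $C\sqrt d$.
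\end{proof}

\section{Communication subroutines}\label{app:communication}

Messages between two agents are relayed by the server, which at most doubles their cost.

\subsection{Two samplers}

The first sampler is the protocol of~\cite{br}, written for densities.

\begin{lemma}[Sampling with a private prior]\label{lem:br}
Suppose that a sender knows a density $P$ and each receiver $i$ knows a density $Q_i$. They can produce a common sample from $P$ at expected cost $O(\KL(P\Vert Q_i)+\ell)$ for receiver $i$.
\end{lemma}

\begin{proof}
Share a Poisson process of points $(z,h,t)$, with $h,t>0$ and Lebesgue intensity. Attach an independent infinite random bit string to each point. Among the points with $h\le P(z)$, the sender picks the one with the smallest $t$. Then $z\sim P$, and $t$ is a standard exponential variable.

In phases $m=1,2,4,\dots$, the sender reveals the first $3m+\lceil2\ell\rceil$ bits of this point's string. The receiver stops when it finds a match among the points with $h\le2^mQ_i(z)$ and $t\le2^m$. The expected number of these points is $4^m$, so a false match is negligible. The sender's point is among them once $2^m\ge\max\{t,P(z)/Q_i(z)\}$. Finally, $\E_P\log^+(P/Q_i)\le\KL(P\Vert Q_i)+1$.
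\end{proof}

\begin{lemma}[Sampling around a sum]\label{lem:sum}
Let agent $i$ hold $v_i$ with $|v_i|\le e^\ell\sqrt s$, and put $\bar v=\sum_iv_i$. The agents can produce a public sample from $\N(\bar v,sI)$ at expected cost $\Ot(n(1+|\bar v|^2/s))$.
\end{lemma}

\begin{proof}
Rescale so that $s=1$. For a shared standard Gaussian $z$, the server can learn $\ip{\bar v}z$ to accuracy $e^{-9\ell}$ at expected cost $O(n\ell)$. Averaging the squares of $C\ell$ such measurements estimates $1+|\bar v|^2$ within a factor of two, outside a negligible event. The server thus finds an integer $N$ with
\[
100\ell(1+|\bar v|^2)\le N\le C\ell(1+|\bar v|^2)\le e^{3\ell}.
\]

It then measures fresh vectors $z$, accepts each with probability $\min\{1,\frac12e^{\ip{\bar v}z/\sqrt N}\}$, and announces its decisions. The acceptance rate is bounded below by a constant. Without the minimum and the rounding, an accepted vector would have law $\N(\bar v/\sqrt N,I)$. Under this law the minimum is active with probability at most $e^{-5\ell}$. So the first $N$ accepted vectors can be coupled with $N$ independent exact samples, outside a negligible event. Their sum divided by $\sqrt N$ has law $\N(\bar v,I)$.
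\end{proof}

\subsection{Publishing a preconditioned vector}

Fix a leader $j$, and put $A_i=L_j^{-1}L_i$ and $B_i=A_iA_i^\top$. The matrix $A_i$ is triangular with positive diagonal. Using $\log t\le t-1$ twice, and then~\eqref{eq:hessians}, we get
\begin{equation}\label{eq:cholesky}
\norm{A_i-I}_F^2\le\tr(B_i-I)-\log\det B_i\le\tr\bigl((B_i-I)(I-B_i^{-1})\bigr)\le\Lambda^2.
\end{equation}
The second expression is twice the divergence $\KL(\N(0,H_i)\Vert\N(0,H_j))$. It is also twice $\KL(\N(0,H_j^{-1})\Vert\N(0,H_i^{-1}))$.

Suppose that agent $i$ holds a vector $c_i$ and the leader also holds $c_0$. Put $\bar c=c_0+\frac1n\sum_{i\ge1}c_i$ and $\sigma=a\Lambda^{-3}$. The subroutine \textsc{Publish} at noise level $s$ has three steps.
\begin{enumerate}
\item By Lemma~\ref{lem:br}, agent $i$ sends the leader $\widehat c_i=c_i+\sigma L_iz_i$, where $z_i$ is standard Gaussian. The leader's prior is $\N(c_j,\sigma^2H_j)$.
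\item By Lemma~\ref{lem:sum}, the agents sample a public $w\sim\N(\bar v,sI)$, where
\[
\bar v=L_j^{-1}\Bigl(c_0+\frac1n\sum_i\widehat c_i\Bigr)-\frac\sigma n\sum_iz_i=L_j^{-1}\bar c+\zeta,
\qquad \zeta:=\frac\sigma n\sum_i(A_i-I)z_i.
\]
The leader knows the first term of $\bar v$, and agent $i$ knows $z_i$.
\item By Lemma~\ref{lem:br}, the leader sends everyone $u\sim\N(L_j^{-\top}w,sH_j^{-1})$. The prior of agent $i$ is $\N(L_i^{-\top}w,sH_i^{-1})$.
\end{enumerate}
The output satisfies
\begin{equation}\label{eq:publish}
L_j^\top u=L_j^{-1}\bar c+\zeta+\sqrt{2s}\,z,\qquad \E|\zeta|^2\le\sigma^2\Lambda^2,
\end{equation}
where $z$ is standard Gaussian and independent of the centered Gaussian $\zeta$.

To bound the cost, put $v=H_j^{-1}\bar c$. In step 3, the two means differ by $|(A_i^\top-I)w|$ in the norm of $H_i$. By~\eqref{eq:cholesky} and $\norm{A_i}_{\rm op}^2\le\Lambda$,
\[
\E|(A_i^\top-I)w|^2\le2\norm v_{H_i}^2+2\norm v_{H_j}^2+4\sigma^2\Lambda^3+s\Lambda^2.
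\]
So the expected cost of the three steps is
\begin{equation}\label{eq:cost}
\sum_i\Ot\Bigl(\frac{\norm v_{H_i}^2+\norm v_{H_j}^2+\sigma^2\Lambda^3}s+\frac{\norm{c_i-c_j}_{H_j^{-1}}^2}{\sigma^2}+\Lambda^2\Bigr).
\end{equation}
In every call below, the terms of $\bar v/\sqrt s$ have polynomial second moments. The size condition of Lemma~\ref{lem:sum} therefore fails only on a negligible event.

\subsection{The Newton step}

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
Choose the leader $j$ uniformly at random. For a public vector $\widehat u$, let $\mathcal P(\widehat u,s)$ be the output of \textsc{Publish} with $c_0=H_j\widehat u$ and $c_i=b_i-H_i\widehat u$. Put $s=\sigma^2\Lambda^2=a^2\Lambda^{-4}$ and $m=\lceil2\ell\Lambda^2\rceil$. The subroutine computes
\[
\widehat u_0=0,\qquad
\widehat u_{l+1}=(1-\Lambda^{-1})\widehat u_l+\Lambda^{-1}\mathcal P(\widehat u_l,s)\quad(l<m),\qquad
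u=\mathcal P(\widehat u_m,\tau).
\]

\noindent\textit{Law of the output.}
For the analysis, use coordinates in which $L_j=I$, so that $L_i=A_i$. Then $\Lambda^{-1}I\preceq H\preceq\Lambda I$ and $\norm{H-I}_F\le\Lambda$. Both $b$ and $\Delta:=H^{-1}b$ have length at most $\sqrt\Lambda\,a$. Put $J=I-H/\Lambda$, so that $0\preceq J\preceq(1-\Lambda^{-2})I$. By~\eqref{eq:publish},
\[
\widehat u_{l+1}=J\widehat u_l+\Lambda^{-1}(b+\chi_l),
\]
where the $\chi_l$ are independent centered Gaussian vectors with covariance at most $3sI$. Hence
\[
\E\widehat u_l=(I-J^l)\Delta,\qquad \Cov\widehat u_l\preceq3s\Lambda^{-2}\sum_{k\ge0}J^{2k}\preceq3sI.
\]

The call at $\widehat u_l$ has $\bar c=b+(I-H)\widehat u_l$. Its fluctuation has second moment at most $3s\Lambda^2=3a^2/\Lambda^2$. For $l=m$, its mean differs from $\Delta$ by $|(I-H)J^m\Delta|\le\Lambda^{3/2}ae^{-2\ell}$. The output contains independent noise $\sqrt{2\tau}\,z$, so removing this bias has a negligible effect in total variation. We have thus produced
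\[
u=\Delta+\xi'+\sqrt{2\tau}\,z,\qquad \E|\xi'|^2\le4a^2/\Lambda^2,
\]
where $\xi'$ is centered Gaussian and independent of $z$. This gives~\eqref{eq:noise} with $h_i=A_i^\top\xi'+\sqrt{2\tau}(A_i^\top-I)z$, because
\[
\E|h_i|^2\le4a^2/\Lambda+2\tau\Lambda^2\le6a^2/\ell^3.
\]

\noindent\textit{Cost.}
In every call, $\E\bar c=J^lb+(I-J^l)\Delta$, so $\E|\bar c|^2\le C\Lambda a^2$. Also,
\[
\E|c_i-c_j|^2=\E|b_i-b_j-(H_i-I)\widehat u_l|^2\le C\Lambda^3a^2.
\]
By~\eqref{eq:cost}, each of the first $m$ calls costs $\Ot(n\Lambda^9)$. The last call costs
\[
\sum_i\Ot\bigl((\norm\Delta_{H_i}^2+\norm\Delta_{H_j}^2+a^2)/\tau+\Lambda^9\bigr).
\]
The average of $\norm\Delta_{H_i}^2$ over $i$ is $\norm b_{H^{-1}}^2\le a^2$. Taking the expectation over the leader completes the proof.
\end{proof}

\section{Proof of the one-step estimate}\label{app:convergence}

We prove Lemma~\ref{lem:step} in five steps. We omit the index $k$, mark the next state by a superscript $+$, and put $\lambda=a/M$. Joint convexity of $(v,H)\mapsto v^\top H^{-1}v$ and~\eqref{eq:regular1} give $\norm e_{H^{-1}}\le a/100$ in every regular state.

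\subsection{Initialization}

Let $x'$ be the mean of $\pi\propto e^{-\eta_0f_i}$, so that $\nabla\phi_{i,\eta_0}(x')=0$. The uniform distribution has density $1\pm C\eta_0G$ with respect to $\pi$. By Cauchy--Schwarz, its mean $x_0$ is within $C\eta_0G=Ca/\ell$ of $x'$ in the local norm at $x'$. Then (F1) gives $\norm{e_i}_{H_i^{-1}}\le Ca/\ell$. Since $r_0=0$ and $M_0=R$, state $0$ is regular.

\subsection{The potential bounds the gap}

The set $(1-e^{-\ell})x^\star+e^{-\ell}\X$ has centroid $x^\sharp$. Restrict the integral defining $\Psi_{i,\eta}$ to this set and apply Jensen's inequality. This gives
\[
\phi_{i,\eta}(x^\sharp)\le\eta f_i(x^\star)+2\eta Ge^{-\ell}+d\ell\le\eta f_i(x^\star)+1+d\ell.
\]
Also $\phi_{i,\eta}\ge\eta f_i$, because $\Psi_{i,\eta}\le(\eta f_i)^*$.

Put $s_i=\norm{x-x^\sharp}_{H_i}$. We have $s-\log(1+s)\ge s/2-1$ and $\norm{e_i}_{H_i^{-1}}\le1/4$. So (F1) gives
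\[
\ip{\theta_i}{x-x^\sharp}\ge\phi_{i,\eta}(x)-\phi_{i,\eta}(x^\sharp)+s_i/4-1.
\]
Average over $i$, and use $R^2\ge d\ell+2$ and $H\preceq\Lambda H_i$. The result is
\begin{equation}\label{eq:gap}
W\ge\eta(F(x)-F^\star)+\frac{\norm{x-x^\sharp}_H}{4\sqrt\Lambda}.
\end{equation}

\subsection{The inputs of the Newton step}

Since $b=-\lambda\theta-e$, we have $\norm b_{H^{-1}}\le3a/4+a/100\le a$.

Let $x'$ be the iterate at the last refresh. Since then, $\eta$ has grown by a factor of at most $3$. Strong convexity and~\eqref{eq:gap} at both iterates give $\eta\mu\norm{x-x'}^2\le C\overline W$.

At interior points $\partial f_i=\partial f_j+\nabla p_{ij}$, so the lexicographically smallest subgradients differ by exactly $\nabla p_{ij}$. The shift of the query point and the rounding change this difference by at most a polynomial times $(\delta+G)e^{-\ell}$. Strong convexity on the inner ball gives $\mu\le4G/\varrho^2$, so $\eta(\delta+G)$ is polynomial. Moreover $\norm\cdot_{H_j^{-1}}\le2\norm\cdot_*$, because $\X$ has diameter at most $2$. Hence $\eta\norm{g_i-g_j-\nabla p_{ij}(x')}_{H_j^{-1}}\le1$, and~\eqref{eq:gradients} gives
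\[
\norm{y_i-y_j-\eta(g_i-g_j)}_{H_j^{-1}}\le C\kappa^2\ell+C\kappa\ell^2R\le\Lambda R.
\]
Finally,
\[
b_i-b_j=-\lambda\bigl(y_i-y_j-\eta(g_i-g_j)\bigr)-(1-\lambda)(e_i-e_j).
\]
Here $\lambda\le a/R$ and $\norm{e_i}_{H_j^{-1}}\le\Lambda a$. This proves~\eqref{eq:input}.

\subsection{Regularity is preserved}

Write $u=\Delta+\xi$ with $\Delta=H^{-1}b$, as in Lemma~\ref{lem:newton}. From~\eqref{eq:noise} and $\tau\le a^2/\ell^3$ we get
\begin{equation}\label{eq:moments}
\E\norm\xi_H^2\le4\tau d+12a^2/\ell^3\le aR,\qquad
\E\ip\theta\xi^2\le Ca^2\ell^{-3}\norm\theta_{H^{-1}}^2.
\end{equation}
For the second bound, write $\ip\theta\xi=\frac1n\sum_i\ip{L_i^\top H^{-1}\theta}{L_i^\top\xi}$.

Let $\mathcal G$ be the event on which the coupling in Lemma~\ref{lem:newton} succeeds, the conclusion of Lemma~\ref{lem:tilt} with $t=2\tau$ holds for every agent, and
\[
\max_i|h_i|\le Ca/\ell,\qquad |\ip\theta\xi|\le\frac a{100}\norm\theta_{H^{-1}},\qquad \norm\xi_H\le R/200.
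\]
Lemma~\ref{lem:tilt} applies because $2\ell^2\tau\sqrt d\le2a/\ell\le\ell^{-2}$. The complement of $\mathcal G$ is negligible. We now work on $\mathcal G$.

\smallskip\noindent\textit{Prediction errors.}
Fix $i$ and use coordinates in which $L_i=I$. Then $u=\sqrt{2\tau}\,z+h$, where $h=\Delta+h_i$. We have $|h|\le\norm\Delta_{H_i}+Ca/\ell$, and $\norm\Delta_{H_i}\le\sqrt\Lambda\,a\le1/\ell$. Put
\[
y'=y_i+\sqrt{2\tau}\,z,\qquad x''=\nabla\Psi_{i,\eta^+}\bigl((1+\beta)y'\bigr).
\]
Lemmas~\ref{lem:tilt} and~\ref{lem:cooling} show that $|x^+-x''-h|\le Ca/\ell$, and that $\nabla^2\phi_{i,\eta^+}(x'')$ is within $C/\ell$ of $I$. By (F1), $x^+\in\inte\X$, and the Hessian stays within $C/\ell$ of $I$ on the segment from $x''$ to $x^+$.

Now $\nabla\phi_{i,\eta^+}(x'')=(1+\beta)y'$, while $\theta_i^+=(1+\beta)(y'+h)$. Integrating the Hessian along the segment gives
\[
\norm{e_i^+}_{(H_i^+)^{-1}}\le\frac C\ell\bigl(\norm\Delta_{H_i}+a\bigr).
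\]
The average of $\norm\Delta_{H_i}^2$ is at most $a^2$, and each term is at most $\Lambda a^2$. So~\eqref{eq:regular1} holds at the next state.

\smallskip\noindent\textit{The scale $M$.}
Since $Hu=-\lambda\theta-e+H\xi$, the update of the predictions gives
\begin{equation}\label{eq:theta}
\theta^+=(1+\beta)\bigl((1-\lambda)\theta+H\xi\bigr).
\end{equation}
The matrices $H^+$ and $H$ agree within a factor $1\pm C/\ell$. Therefore
\[
0.9\,rM-R/100\le r^+M^+\le1.1\,rM+R/100.
\]
The definition of $q$ and the bounds on $e$ and $\ip\theta\xi$ give $|q-r^2|\le r/50+10^{-3}$. There are two cases.
\begin{itemize}
\item If $q\ge1/16$, then $0.2\le r\le0.75$ and $M^+=2M$. So $0.08\le r^+\le0.42$.
\item If $q<1/16$, then $r\le0.3$, and so $r^+\le0.67$. If in addition $M^+>R$, then $M^+=M/2$ and $r\ge1/20$, which gives $r^+\ge0.08$.
\end{itemize}
In both cases~\eqref{eq:regular2} holds at the next state.

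\subsection{Drift of the potential}

In this step, expectations refer to the exact variable $u$ of Lemma~\ref{lem:newton}. By~\eqref{eq:theta} and $\E\xi=0$,
\[
\E W^+=R^2+(1+\beta)\Bigl[(1-\lambda)(W-R^2)+(1-\lambda)\ip\theta\Delta+\E\norm\xi_H^2\Bigr].
\]
We have $\ip\theta\Delta\le-aM(r^2-r/100)$. If $M>R$, this is at most $-aM/500$. If $M=R$, it is at most $aR/100$. In both cases $(1-\lambda)\ip\theta\Delta\le-aM/1000+aR$. Using also $\lambda R^2\le aR$ and~\eqref{eq:moments}, we obtain
\[
\E W^+\le W+\beta W-\frac{aW}M-\frac{aM}{1000}+4aR.
\]

Next we restrict to $\mathcal G$. By~\eqref{eq:gap} and~\eqref{eq:theta},
\[
|W^+|\le R^2+2\bigl(M+\norm\xi_H\bigr)\bigl(4\sqrt\Lambda\,\overline W+a+\norm\xi_H\bigr).
\]
So $W^+/M$ has a polynomial second moment. By Cauchy--Schwarz, $\E[|W^+|\mathbf 1_{\mathcal G^c}]\le aM/2000$. Finally,
\[
\frac{aW}M+\frac{aM}{2000}\ge\frac{a\sqrt W}{25}\ge\beta W,
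\]
because $\sqrt W\le\sqrt{\overline W}=a/(25\beta)$. Hence $\E[W^+\mathbf 1_{\mathcal G}]\le W+4aR$, which completes the proof of Lemma~\ref{lem:step}.\qed

\end{document}
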